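\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{$K$-anonymous Signaling with Returning Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized signaling schemes for ad auctions with known valuations that must stay $K$-anonymous when $T$ independent signals about one user are linked. Welfare maximization is a linear program for $T=1$. We prove that it is NP-hard to approximate within any constant below $e/(e-1)$ for every $T\ge2$. We then bound the welfare that randomization can add to the best deterministic scheme, in the limit where the number of user categories is much larger than $K$. If each signal only names a set of categories, the worst-case ratio is $1+(\ln 2+o(1))/T$. For arbitrary signals it is at most $1+O(\log T/\sqrt T)$.
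\end{abstract}

\section{Introduction}

An ad exchange can protect its users by describing an impression only vaguely. Chen, Qin and Liu \cite{cql} require every signal to be shared by at least $K$ of the $m$ user categories. Their schemes are \emph{pure}: each category has one fixed signal, so a scheme is a partition. For welfare they give a hardness factor of $e/(e-1)$ and a $2e/(e-1)$-approximation. They close by suggesting that \emph{mixed} (randomized) signals might allow better algorithms, perhaps even an exact one.

For a user who is seen once, this hope is justified. The best mixed scheme solves a linear program, and its welfare can exceed that of every partition by a constant factor. But users come back. Suppose a soccer fan is announced at random as `ball games' or as `outdoor sports'. Both groups may be large, yet an observer who links two visits learns their intersection, which may be soccer alone. A pure scheme never has this problem. We therefore ask: \emph{how much of the benefit of mixing survives if anonymity has to last for $T$ visits?}

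Mixed signals without a privacy constraint were studied in \cite{emek,bms}, and constraints on the posterior after one signal in \cite{btz}. Intersection attacks are well known \cite{gks,wsf}, and so is the asymptotic leakage of a fixed channel under repeated observation \cite{tvc}. Infeld \cite{infeld} shows that partitions are the best anonymity sets under a different criterion, the number of consistent matchings. We know of no earlier bound on the welfare or the complexity of the best scheme that withstands $T$ observations. Such a scheme is chosen after $T$ is known and may use any number of categories and signals, so convergence results for a fixed channel do not apply.

In section 2 we define the setting and recall the case of one visit. In section 3 we first show that a second visit already brings back the full $e/(e-1)$ hardness. We then round any mixed scheme to a partition, losing an $O(\log T/\sqrt T+K/m)$ fraction of the welfare. Finally, for schemes whose signals only name a set, we find the sharp rate: as $m/K\to\infty$, the worst-case gain from mixing falls from $e/(e-1)$ at $T=1$ to $1+(\ln2+o(1))/T$. In section 4 we turn to revenue, where general mixed schemes can keep a factor of $2$ for every $T$. Section 5 lists what remains open.

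\section{Problem Formulation}

There are $m$ categories, which we also call \emph{items}, and $n$ bidders with known valuations. As in \cite{cql}, $V_{ij}\ge0$ is bidder $i$'s value for category $j$ multiplied by the prior probability of $j$, and $K\le m$ is a positive integer.

A \emph{scheme} $\phi$ has finitely many signals and sends $s$ with probability $\phi_s(j)$ when the category is $j$. Thus $\sum_s\phi_s(j)=1$. We write $|\phi_s|=\sum_j\phi_s(j)$. The signal is followed by a second price auction, so the welfare is
\[
W(\phi)=\sum_s\max_i\sum_jV_{ij}\phi_s(j).
\]
The revenue $R(\phi)$ has the second largest term in place of the maximum. We fix a \emph{winner} for each signal $s$, write $V_s(j)$ for that bidder's value of item $j$, and put $V_s(A)=\sum_{j\in A}V_s(j)$.

The scheme is \emph{$(K,T)$-anonymous} if for all signals $s_1,\dots,s_T$, repetitions allowed,
\begin{equation}\label{anon}
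K\max_j\prod_{t=1}^T\phi_{s_t}(j)\ \le\ \sum_j\prod_{t=1}^T\phi_{s_t}(j).
\end{equation}
In words, an observer who starts from the uniform prior and sees $T$ independent signals never puts probability above $1/K$ on one category. Summing over $s_T$ shows that \eqref{anon} then holds for shorter sequences too. For a pure scheme and any $T$, condition \eqref{anon} says that every bundle of the partition has at least $K$ items, which is the constraint of \cite{cql}. We write $\OPT$ for the best welfare of such a partition.

The observer enters only through \eqref{anon}; bids depend on the current signal. The auctioneer sees only the category and draws a fresh signal at each visit. An auctioneer who could recognize individual users and replay their old signals would be in the case $T=1$.

A scheme is \emph{plain} if its signals are sets $S$ of items and $\phi_S=x_S\one_S$ for weights $x_S>0$. Under every prior, such a signal says that the category lies in $S$ and nothing more. This is the `coarsening at random' condition of \cite{hr}. A plain scheme is $(K,T)$-anonymous exactly when any $T$ of its sets that have a common item have at least $K$ common items.

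When $T=1$, signals with the same winner can be merged. This leaves one vector $\phi_i$ per bidder and the linear constraints $K\phi_i(j)\le|\phi_i|$, so the best scheme is found by linear programming. Standard randomized rounding compares it with $\OPT$.

\begin{prop}\label{one}
Let $\phi_s\ge0$ be vectors with $\sum_s\phi_s(j)\le1$ and $K\phi_s(j)\le|\phi_s|$ for all $s,j$. A $K$-anonymous partition of expected welfare at least $\gamma W(\phi)$ can be found in polynomial time, where
\[
\gamma=1-(1-K/m)^{\lfloor m/K\rfloor}\ \ge\ \max\{1/2,\ 1-e^{K/m-1}\}.
\]
In particular $W(\phi)\le2\,\OPT$.
\end{prop}
\begin{proof}
For nonzero $\phi_s$, the vector $K\phi_s/|\phi_s|$ lies in $[0,1]^m$ and has sum $K$. It is therefore an average of indicators of $K$-sets. So we can write $\phi_s=\sum_Ay_{s,A}\one_A$ with $|A|=K$ and $\sum_{s,A}y_{s,A}\le m/K$.

Make $k=\lfloor m/K\rfloor$ independent draws, each giving $(s,A)$ with probability $y_{s,A}K/m$ and nothing otherwise. Give each item to the first drawn set that contains it. A draw contains $j$ with probability at most $K/m$, so $j$ goes to a set of signal $s$ with probability at least
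\[
\frac Km\,\phi_s(j)\sum_{t=0}^{k-1}(1-K/m)^t=\gamma\phi_s(j).
\]
There are at most $k$ groups, each with at most $K$ items. Fill them to size $K$ with unused items and place the rest anywhere. The bounds on $\gamma$ follow from $k+1>m/K$.
\end{proof}

\section{Welfare Maximization}

With one visit, mixing makes the problem easy and increases welfare. In this section we show that the first benefit is gone at $T=2$, and we measure how fast the second one fades.

\subsection{Hardness Results}

A \emph{projection game} consists of a biregular bipartite graph with sides $\mathcal L,\mathcal R$, two label sets $\Omega,\Sigma$, and a map $\pi_{vw}:\Omega\to\Sigma$ for each edge $vw$. Labels $a$ for $v\in\mathcal L$ and $\sigma$ for $w\in\mathcal R$ satisfy the edge if $\pi_{vw}(a)=\sigma$. The value of the game is the largest fraction of edges that one labeling satisfies.

\begin{prop}[\cite{raz,feige}]\label{raz}
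For every $\delta>0$ it is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$, with degrees and label sets bounded in terms of $\delta$.
\end{prop}

\begin{thm}\label{hard}
For every $\epsilon>0$ it is NP-hard to distinguish instances with $\OPT=m$ from instances in which every $(K,2)$-anonymous scheme has welfare at most $(1-1/e+\epsilon)m$. This holds with $V_{ij}\in\{0,1\}$ and $K$ bounded in terms of $\epsilon$. Hence, for every $T\ge2$, the optimal $(K,T)$-anonymous welfare is NP-hard to approximate within any constant below $e/(e-1)$, for plain as well as general schemes.
\end{thm}

The set system below is a version of Feige's \cite{feige}. The new part is the soundness proof, which has to exclude fractional solutions.

\begin{proof}
Take a game from Proposition \ref{raz}, with right degree $D$, and an integer $h\ge2$. An item is a tuple $(w,v_1,\dots,v_h,z)$, where $w\in\mathcal R$, the $v_i$ are neighbors of $w$ (repetitions allowed), and $z:\Sigma\to\{1,\dots,h\}$. For $v\in\mathcal L$ and $a\in\Omega$ there is a bidder $(v,a)$ with value $1$ on
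\[
B_{v,a}=\{(w,v_1,\dots,v_h,z):\ w\text{ is adjacent to }v\text{ and }v_{z(\pi_{vw}(a))}=v\}
\]
and value $0$ elsewhere. For each neighbor $w$ of $v$, this set holds a $1/D$ fraction of the items with first coordinate $w$. So all these sets have size $m/|\mathcal L|$, and we take this number as $K$. If a labeling satisfies every edge, the sets given by its left labels partition the items, and $\OPT=m$.

Now let the game have value at most $\delta$, and let $\phi$ be $(K,2)$-anonymous. One edge at each $w$ can always be satisfied, so $1/D\le\delta$. If $v\ne v'$, then for fixed $w$ and $z$ the events of lying in $B_{v,a}$ and in $B_{v',a'}$ are exclusive or independent. Hence $|B_{v,a}\cap B_{v',a'}|\le K/D\le\delta K$.

\emph{Step 1: a typical item earns its welfare from a single vertex.}
Let $g_v(j)$ be the sum of $\phi_s(j)V_s(j)$ over the signals won by the bidders $(v,\cdot)$. The intersection bound and \eqref{anon} with $T=2$ give
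\[
\sum_j\sum_{v\ne v'}g_v(j)g_{v'}(j)\le\sum_{s,s'}\delta K\max_j\phi_s(j)\phi_{s'}(j)\le\delta\sum_{s,s'}\sum_j\phi_s(j)\phi_{s'}(j)=\delta m .
\]
Also $(\sum_vg_v-\max_vg_v)^2\le\sum_{v\ne v'}g_vg_{v'}$. So, for a uniformly random item $j$,
\begin{equation}\label{step1}
W(\phi)/m=\E\sum_vg_v(j)\le\E\max_vg_v(j)+\sqrt\delta .
\end{equation}

Let $y_{v,a}$ be the sum of $\max_j\phi_s(j)$ over the signals won by $(v,a)$, and let $y_v=\sum_ay_{v,a}$. Anonymity for one signal gives $\sum_vy_v\le m/K=|\mathcal L|$. For $j=(w,v_1,\dots,v_h,z)$ put
\[
c_{i\sigma}=\sum_{a:\ \pi_{v_iw}(a)=\sigma}y_{v_i,a},\qquad Y_i=\sum_\sigma c_{i\sigma}\one[z(\sigma)=i].
\]
The $v_i$ are distinct except with probability at most $h^2\delta$. When they are distinct, $\max_vg_v(j)\le\max_i\min\{1,Y_i\}$.

\emph{Step 2: the $Y_i$ are nearly independent.}
Given $w,v_1,\dots,v_h$, let the \emph{owner} of $\sigma$ be one index $i$ that maximizes $c_{i\sigma}$. Obtain $Y_i'$ from $Y_i$ by replacing the indicator of each $\sigma$ not owned by $i$ with a fresh coin of bias $1/h$. Each $z(\sigma)$ is now used only once. So, given $w$, the variables $Y'_1,\dots,Y'_h$ are independent and identically distributed. Moreover,
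\[
\E\Big[\sum_i(Y_i-Y'_i)^2\ \Big|\ w,v_1,\dots,v_h\Big]\le\sum_i\ \sum_{\sigma\text{ not owned by }i}c_{i\sigma}^2\ \le\ \sum_{i\ne i'}\sum_\sigma c_{i\sigma}c_{i'\sigma}.
\]

Label each $v$ at random in proportion to $y_{v,a}$, or arbitrarily if $y_v=0$. Label each $w$ with the projection of a freshly drawn label of a random neighbor. In expectation at most a $\delta$ fraction of the edges is satisfied. Thus, for $i\ne i'$, independently drawn labels of $v_i$ and $v_{i'}$ have the same projection with probability at most $\delta$.

Let $\mathcal G$ be the event that $y_{v_i}\le\delta^{-1/4}$ for all $i$. Each $v_i$ is uniform in $\mathcal L$, so $\mathcal G$ fails with probability at most $h\delta^{1/4}$. The previous paragraph gives $\E[\one_{\mathcal G}\sum_\sigma c_{i\sigma}c_{i'\sigma}]\le\delta^{-1/2}\delta$. Therefore $\E[\one_{\mathcal G}\max_i|Y_i-Y_i'|]\le h\delta^{1/4}$.

\emph{Step 3: independent variables reach only about $1-1/e$.}
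Let $\mu_w=\E[\min\{1,Y_1'\}\mid w]$, so that $\E\mu_w\le1/h$. Numbers $t_i\in[0,1]$ satisfy $\max_it_i\le1-\prod_i(1-t_i)$. By independence and concavity,
\[
\E\max_i\min\{1,Y'_i\}\le\E[1-(1-\mu_w)^h]\le1-(1-1/h)^h.
\]
Together with \eqref{step1} and Step 2, this yields
\[
W(\phi)/m\le1-(1-1/h)^h+\sqrt\delta+h^2\delta+2h\delta^{1/4}.
\]
Choose $h$ large and then $\delta$ small. The last claim of the theorem follows because a $K$-anonymous partition is plain and $(K,T)$-anonymous for every $T$.
\end{proof}

The factor is tight as $m/K\to\infty$: apply Proposition \ref{one} to the optimum for $T=1$.

\subsection{Approximation by Pure Schemes}

\begin{thm}\label{general}
For $T\ge2$, every $(K,T)$-anonymous scheme satisfies
\[
W(\phi)\le\Big(1+O\Big(\frac{\ln T}{\sqrt T}\Big)+\frac{4K}m\Big)\OPT .
\]
\end{thm}

All implied constants in this paper are absolute. We first develop a rounding procedure, which will also be used in section \ref{special}. It outputs disjoint nonempty \emph{groups} of items, each given to a bidder. Their \emph{value} $\val$ is the total value of the items to their recipients. Their \emph{deficit} is $\Delta=\sum_G(K-|G|)^+$.

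\begin{lemma}\label{repair}
Every family of groups satisfies $(1-2K/m)\,\val\le(1+\Delta/m)\,\OPT$.
\end{lemma}
\begin{proof}
Assume $m>2K$, as otherwise there is nothing to prove. Split every group with at least $2K$ items into pieces with between $K$ and $2K-1$ items. Give each group the cost $\max\{K,|G|\}$. The costs are below $2K$ and sum to at most $m+\Delta$.

Take groups in decreasing order of value per cost, and stop before the total cost exceeds $m$. Either all groups are taken, or the cost taken exceeds $m-2K$. In both cases the value taken is at least $\val\cdot(m-2K)/(m+\Delta)$. The other items suffice to fill these groups to size $K$, and any left over can go anywhere.
\end{proof}

The inequality is linear in $\val$ and $\Delta$, so it also holds for their expectations when the groups are random.

\paragraph{The procedure.}
Fix a set $U$ of items. Generate \emph{arrivals} $(s,u,\tau)$ by a Poisson process of unit intensity on the region $0<u\le\max_j\phi_s(j)$, $\tau>0$, independently for each signal $s$. We call $(s,u)$ the \emph{mark} and $\tau$ the time. The mark \emph{covers} $j$ if $u\le\phi_s(j)$. The arrivals of $j$ are those that cover it. They come at rate $1$, and each has signal $s$ with probability $\phi_s(j)$. A mark is \emph{cheap} if $u\le|\phi_s|/(KT^3)$.

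\begin{enumerate}
\item Put two items of $U$ in the same \emph{class} if they have the same first two arrivals.
\item Split every class of at least $2K$ items into two parts of at least $K$ items. Give one part to each of its two arrivals, deciding which by a fair coin. Call both arrivals \emph{safe}.
\item Give every other item of $U$ to its first arrival.
\item The items given to an arrival form a group, which goes to the winner of its signal. If the arrival is not safe, discard the group in two cases: the mark is cheap and $\tau>T$, or the mark is not cheap and the group has fewer than $K/2$ items.
\end{enumerate}

\begin{remark}
Giving every item to its first arrival is the correlated sampling of Broder \cite{broder} and of Kleinberg and Tardos \cite{kt}. It creates tiny groups when an arrival follows a nearly identical one. Step 2 is our addition. It lets two such arrivals share their items without changing any marginal.
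\end{remark}

Let $F_a$ be the set of items of $U$ whose first arrival is $a$. A safe arrival receives at least $K$ items, and any other arrival receives exactly $F_a$. For $j\in U$ with first arrival $a$, define the \emph{shortfall}
\[
\beta(j,s,u)=\E\big[(1-|F_a|/K)^+\,\one[a\text{ is neither safe nor cheap}]\ \big|\ a\text{ has mark }(s,u)\big].
\]
Let $\beta(j,s)$ be its average over $0<u\le\phi_s(j)$.

\begin{lemma}\label{round}
The groups that are kept satisfy
\begin{align*}
\E\,\val&\ge\sum_{j\in U}\sum_s\phi_s(j)V_s(j)\big(1-e^{-T}-2\beta(j,s)\big),\\
\E\,\Delta&\le\frac m{T^2}+2\sum_{j\in U}\sum_s\phi_s(j)\beta(j,s).
\end{align*}
\end{lemma}
\begin{proof}
Exchanging the marks of the first two arrivals of $j$ preserves the law of the process. It also preserves the class of $j$, which consists of the items of $U$ covered by both marks and by no other arrival before the later time. Hence, after step 3, item $j$ has signal $s$ with probability exactly $\phi_s(j)$.

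Item $j$ can be discarded only from its first arrival. Given that this arrival has signal $s$, the two cases of step 4 have probability at most $e^{-T}$ and $2\beta(j,s)$. This proves the first bound.

Cheap marks arrive at total rate at most $m/(KT^3)$. Those up to time $T$ therefore contribute at most $m/T^2$ to $\E\Delta$. Every other kept group with a deficit is a set $F_a$ with $|F_a|\ge K/2$, where $a$ is neither safe nor cheap. Its deficit is at most $\sum_{j\in F_a}2(1-|F_a|/K)$. Summing gives the second bound.
\end{proof}

We measure the distance between items by total variation,
\[
d(j,j')=\sum_s(\phi_s(j')-\phi_s(j))^+ .
\]
This is also the rate of arrivals that cover $j'$ but not $j$.

\begin{lemma}\label{short}
Let $(s,u)$ cover $j\in U$, and let $A$ be the set of items of $U$ that it covers within distance $\rho$ of $j$.
\begin{enumerate}
\item[(a)] If $|A|\ge(1-\eta)K$ with $\eta\ge0$, then $\beta(j,s,u)\le\eta+\rho$.
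\item[(b)] If $|A|\ge4K$, then $\beta(j,s,u)\le11\rho^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the mark of the first arrival $a$ of $j$. Its time $\tau$ has $\E\tau=1$ and $\E\tau^2=2$. The earlier arrivals form a Poisson process of marks that do not cover $j$.

(a) Take $A'\subseteq A$ of size $\min\{|A|,K\}$. Each of its items is covered before $\tau$ with probability at most $\rho$. Now use $(K-|F_a|)^+\le K-|A'|+|A'\setminus F_a|$.

(b) Take $A'\subseteq A$ of size $4K$. Call $(j',j'')\in A'\times A'$ \emph{doubly hit} if there are two distinct arrivals before $\tau$, one covering $j'$ and the other covering $j''$. This has probability at most $\E[\tau^2]\,d(j,j')\,d(j,j'')\le2\rho^2$. So the expected number of doubly hit pairs is at most $32K^2\rho^2$.

Suppose $a$ is not safe and $|F_a|<K$. Then more than $3K$ items of $A'$ are covered before $\tau$. If a pair of them is not doubly hit, both are covered by exactly one earlier arrival, the same for both. They then share a class whose second arrival is $a$, and this class has fewer than $2K$ items. So more than $3K\cdot K$ pairs are doubly hit. By Markov's inequality this has probability at most $11\rho^2$.
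\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Run the procedure on all items. Fix $j$ and a mark $(s,u)$ that covers $j$ and is not cheap, with $q=u/\phi_s(j)<1$. Put $\lambda(j')=\phi_s(j')/\phi_s(j)$. Since the mark is not cheap, $\sum_{j'}\lambda(j')\le KT^3$. Anonymity for one signal then gives $\lambda(j')\le T^3$. Set
\[
t=2+2\Big\lceil\frac{4\ln T}{1-q}\Big\rceil,\qquad\rho=\sqrt{\frac{8t\ln T}T}.
\]
We claim that $\beta(j,s,u)\le2/T+\rho$. If $t>T/2$ then $\rho>1$, so assume $t\le T/2$.

Consider the sequence made of $t$ copies of $s$ and $T-t$ independent signals $s_i$ drawn for item $j$. Its likelihood ratios are
\[
z(j')=\lambda(j')^t\prod_{i=1}^{T-t}\frac{\phi_{s_i}(j')}{\phi_{s_i}(j)} .
\]
As $z(j)=1$, condition \eqref{anon} gives $\sum_{j'}\min\{1,z(j')\}\ge\sum_{j'}z(j')/\max z\ge K$. We take expectations, using $\min\{1,z\}\le\sqrt z$ and the standard inequality $\sum_{s'}\sqrt{\phi_{s'}(j)\phi_{s'}(j')}\le\sqrt{1-d(j,j')^2}$. The result is
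\[
K\le\sum_{j'}\min\big\{1,\ \lambda(j')^{t/2}e^{-d(j,j')^2T/4}\big\}.
\]
Items not covered by the mark have $\lambda(j')<q$, so they contribute at most $KT^3q^{t/2-1}\le K/T$. Items farther than $\rho$ from $j$ contribute at most $KT^{3t/2}T^{-2t}\le K/T$. Hence the mark covers at least $(1-2/T)K$ items within distance $\rho$, and Lemma \ref{short}(a) proves the claim.

Since $\int_0^1(1-q)^{-1/2}\,dq=2$, we get $\beta(j,s)=O(\ln T/\sqrt T)$ for all $j,s$. Lemmas \ref{repair} and \ref{round}, with $W(\phi)\le2\,\OPT$ to absorb the error terms, give the theorem.
\end{proof}

\subsection{Special Case: Plain Schemes}\label{special}

For plain schemes we obtain the exact rate, including its constant.

\begin{thm}\label{plain}
For $T\ge2$, every plain $(K,T)$-anonymous scheme satisfies
\[
W(\phi)\le\Big(1+\frac{\ln2}T+O\Big(\frac{\ln^2T}{T^{4/3}}\Big)+\frac{4K}m\Big)\OPT .
\]
Conversely, there are instances with $m/K$ arbitrarily large in which a plain $(K,T)$-anonymous scheme has $W(\phi)\ge(1+(\ln2)/T-O(T^{-3/2}))\,\OPT>0$.
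\end{thm}

The proof shows that the first-order loss has a single source: an isolated cluster of similar items that is too small to be cut into two bundles.

By Proposition \ref{one} we may assume that $T$ is large and $m>2K$. Put
\[
h=\lceil T^{2/3}\rceil,\qquad T'=T-h-1,\qquad r=\frac{8\ln T}h .
\]
Here $d(j,j')$ is the total weight of the sets that contain $j$ but not $j'$. Call an item \emph{anchored} if it lies in some set of the scheme with fewer than $KT^3$ items. All marks that cover an unanchored item are cheap.

\begin{lemma}\label{local}
Let $j$ be anchored. Any $T'$ or fewer sets that contain $j$ have at least $K$ common anchored items within distance $r$ of $j$.
\end{lemma}
\begin{proof}
Take a set of fewer than $KT^3$ items that contains $j$, and intersect it with $h$ independent signals drawn for $j$. An item farther than $r/2$ from $j$ survives with probability at most $(1-r/2)^h\le T^{-4}$. So we can fix $h+1$ sets containing $j$ whose intersection $C(j)$ has fewer than $K/2$ items farther than $r/2$ from $j$. All items of $C(j)$ are anchored. Make such a choice for every anchored item.

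Suppose $j'\in C(j)$ and $d(j,j')>r$. Every item of $C(j)\cap C(j')$ is farther than $r/2$ from $j$ or from $j'$, so there are fewer than $K$ of them. But this intersection of $2h+2\le T$ sets contains $j'$, which contradicts anonymity. Hence all of $C(j)$ lies within distance $r$ of $j$. The given sets and the sets defining $C(j)$ number at most $T$ and all contain $j$, so they have at least $K$ common items.
\end{proof}

Join two anchored items if their distance is at most $r$, and consider the connected components. The $K$ items of Lemma \ref{local} lie in the component of $j$.

\begin{lemma}\label{comp}
A component with fewer than $8K$ items has diameter at most $28r$ under $d$. In any other component, every item has at least $8K$ members of the component within distance $30r$.
\end{lemma}
\begin{proof}
Fix $j$. Suppose its component has an item farther than $28r$ from $j$. A path to that item contains $j_0,\dots,j_7$ with $4ir\le d(j,j_i)\le(4i+1)r$. The balls of radius $r$ around these items are disjoint. By Lemma \ref{local} they hold at least $8K$ members of the component, all within $30r$ of $j$. Otherwise the whole component lies within $28r$ of $j$. Both claims follow.
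\end{proof}

We handle each component $Z$ with $N=|Z|<8K$ separately. In the next two lemmas, every set that meets $Z$ is replaced by its trace on $Z$, keeping its weight and its winner. By Lemma \ref{local}, any $T'$ or fewer traces with a common item have at least $K$ common items. Let $X$ be the total weight of the traces, and let $W_Z=\sum_Sx_SV_S(S)$. Let $\OPT_Z$ be the best welfare of a $K$-anonymous partition of $Z$. Selling $Z$ as one bundle shows that $\OPT_Z\ge V_S(S)$ for every trace $S$.

\begin{lemma}\label{small}
If $N<2K$, then $\OPT_Z\ge2^{-1/T'}W_Z$.
\end{lemma}
\begin{proof}
Any two subsets of $Z$ with at least $K$ items intersect. By induction, any $T'$ traces therefore have at least $K$ common items. The traces that contain a given item have total weight $1$, so
\[
KX^{T'}\le\sum_{S_1,\dots,S_{T'}}x_{S_1}\cdots x_{S_{T'}}\,|S_1\cap\dots\cap S_{T'}|=N<2K .
\]
Hence $W_Z\le X\cdot\OPT_Z\le2^{1/T'}\OPT_Z$.
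\end{proof}

\begin{lemma}\label{medium}
If $2K\le N<8K$, then $\OPT_Z\ge(1-O(r^2))W_Z$.
\end{lemma}
\begin{proof}
Let $\theta_S=1-|S|/N$, which is at most $7/8$. Double counting gives $\sum_Sx_S(1-\theta_S)=1$. By Lemma \ref{comp},
\[
X-1=\sum_Sx_S\theta_S\le8\sum_Sx_S\theta_S(1-\theta_S)=\frac8{N^2}\sum_{j,j'\in Z}d(j,j')=O(r).
\]
So $\delta=1-1/X$ is $O(r)$.

For two traces $S,S'$, consider the following \emph{even division}. The winner of $S$ gets $S\setminus S'$, the winner of $S'$ gets $S'\setminus S$, and each gets half of every common item. Let $f(S,S')$ be its value. We claim that
\begin{equation}\label{pair}
\OPT_Z\ge f(S,S')-2\theta_SV_S(S\setminus S')-2\theta_{S'}V_{S'}(S'\setminus S).
\end{equation}
The polytope $\{y\in[0,1]^Z:K\le\sum_jy_j\le N-K\}$ has integer vertices. So any fractional division of $Z$ into two shares of size at least $K$ has value at most $\OPT_Z$. Assume $|S'|\le|S|$, and let $\ell=|S'\setminus S|+|S\cap S'|/2$ be the smaller share of the even division. If $\ell\ge K$, then \eqref{pair} follows at once.

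If $\ell<K$, choose $q\in(1/2,1]$ with $|S'\setminus S|+q|S\cap S'|=K$. This is possible because $|S'|\ge K$. We randomize between two feasible divisions.
\begin{itemize}
\item With probability $1/(2q)$, the winner of $S'$ gets $S'\setminus S$ and a fraction $q$ of each common item, and the winner of $S$ gets the rest of $Z$.
\item With probability $p=1-1/(2q)$, the winner of $S$ gets all of $Z$.
\end{itemize}
On average the common items are split evenly, so the expected value is at least $f(S,S')-pV_{S'}(S'\setminus S)$. It remains to check that $p\le2\theta_{S'}$. This is clear if $\theta_{S'}\ge1/4$, since $p\le1/2$. Otherwise $|S\cap S'|\ge N/2$. As $K\le N/2$ and $\ell\ge|S'|/2$, we then have
\[
p\le2(q-1/2)=\frac{2(K-\ell)}{|S\cap S'|}\le\frac{\theta_{S'}N}{N/2}=2\theta_{S'}.
\]
This proves \eqref{pair}.

Now draw $S$ and $S'$ independently with probabilities $x_S/X$. Each draw misses a given item with probability exactly $\delta$. Therefore
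\[
\E f(S,S')=\frac2X\Big(\delta+\frac{1-\delta}2\Big)W_Z=(1-\delta^2)W_Z
\]
and
\[
\E\,\theta_SV_S(S\setminus S')=\frac\delta X\sum_Sx_S\theta_SV_S(S)\le\delta^2\,\OPT_Z .
\]
So \eqref{pair} gives $(1+4\delta^2)\OPT_Z\ge(1-\delta^2)W_Z$.
\end{proof}

Let $U$ consist of the remaining items, that is, the unanchored items and the components with at least $8K$ items. Put $W_U=\sum_Sx_SV_S(S\cap U)$.

\begin{lemma}\label{large}
The procedure on $U$ has $\E\,\val\ge W_U-O(r^2)\OPT$ and $\E\,\Delta=O(r^2)m$.
\end{lemma}
\begin{proof}
Unanchored items have no shortfall. Let $j\in U$ be anchored and $S\ni j$. Lemmas \ref{local} and \ref{short}(a) give $\beta(j,S)\le r$. Call the pair $(j,S)$ \emph{thin} if $S$ has fewer than $4K$ items of $U$ within distance $31r$ of $j$. For other pairs, Lemma \ref{short}(b) gives $\beta(j,S)=O(r^2)$. We show that thin pairs carry little weight and little value.

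Let $A_S$ be the set of anchored $j'\in S\cap U$ such that $S$ has fewer than $4K$ items of $U$ within distance $30r$ of $j'$. If $(j,S)$ is thin, then $A_S$ contains every anchored item of $S$ within distance $r$ of $j$. So $j\in A_S$, and $|A_S|\ge K$ by Lemma \ref{local}.

Fix an anchored $j'\in U$ and, by Lemma \ref{comp}, $8K$ items of $U$ within $30r$ of it. A signal drawn for $j'$ misses at most $240Kr$ of them in expectation. Every $S$ with $j'\in A_S$ misses more than $4K$ of them. Hence
\[
\sum_{S:\ j'\in A_S}x_S\le60r .
\]
In particular, the thin pairs have total weight at most $60rm$.

The same bound shows that the vectors $x_S\one_{A_S}/(60r)$, taken over the sets $S$ that occur in a thin pair, satisfy the hypothesis of Proposition \ref{one}. So
\[
\sum_{(j,S)\text{ thin}}x_SV_S(j)\le120r\cdot\OPT .
\]
Insert these bounds into Lemma \ref{round}, using $W_U\le2\,\OPT$ and $e^{-T}+T^{-2}=O(r^2)$.
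\end{proof}

\begin{proof}[Proof of Theorem \ref{plain}]
Take an optimal partition of each component with fewer than $8K$ items, together with the random groups on $U$. By Lemmas \ref{small}--\ref{large} and $W(\phi)\le2\,\OPT$, the expected value is at least $2^{-1/T'}W(\phi)-O(r^2)\OPT$. The expected deficit is $O(r^2)m$. Lemma \ref{repair} gives
\[
(1-2K/m)\,W(\phi)\le\big(2^{1/T'}+O(r^2)\big)\OPT .
\]
Here $2^{1/T'}=1+(\ln2)/T+O(T^{-4/3})$ and $r^2=O(T^{-4/3}\ln^2T)$. Using $W(\phi)\le2\,\OPT$ once more proves the upper bound. The lower bound is Example \ref{ex}.
\end{proof}

\begin{example}\label{ex}\upshape
Let $T$ be large and $\eta=T^{-1/2}$. Choose a rational $p$ with $2-2\eta<p^{-T}<2-\eta$. The items of one \emph{cluster} are the $N=\binom L{pL}$ subsets of $\{1,\dots,L\}$ of size $pL$. Let $S_a$ be the set of items that contain $a$, so $|S_a|=pN$. With weights $1/(pL)$ these sets form a plain scheme. Any $T$ of them share at least $K=\binom{L-T}{pL-T}$ items. Since $N/K\to p^{-T}$ as $L\to\infty$, we can fix $L$ so that $N<(2-\eta)K$.

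Take any number of disjoint clusters. For every set $S_a$ of every cluster, add a bidder with value $1$ on $S_a$ and $0$ elsewhere. The plain scheme has welfare $m$.

Now consider a $K$-anonymous partition. Let the bundles won by the bidders of a cluster $Z$ have total size $N_Z$ and total welfare $w_Z$. Put $\mu=(N-pN)/(2K-pN)\in(0,1)$. If there is at most one such bundle, then $w_Z\le\min\{pN,N_Z\}$. Otherwise $N_Z\ge2K$ and $w_Z\le N=(1-\mu)pN+2\mu K$. In both cases
\[
w_Z\le(1-\mu)pN+\mu N_Z .
\]
Summing over the clusters gives $\OPT\le(1-(1-\mu)(1-p))m$. Finally, $1-p=(\ln2-O(\eta))/T$ and $\mu\le2(1-p)/\eta=O(\eta)$. So $m/\OPT\ge1+(\ln2)/T-O(T^{-3/2})$.

For comparison, take a single cluster with $T=1$ and $p=1/k$, so that $m/K=k$. As $L\to\infty$, the largest fraction of items covered by $k$ of the sets tends to $1-(1-1/k)^k$. With Proposition \ref{one}, this shows that the worst-case ratio for one visit tends to $e/(e-1)$ as $m/K\to\infty$.
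\end{example}

\section{Revenue Maximization}

\subsection{Hardness Result}

For $T=1$, the linear programs of \cite{emek,bms}, which use one signal for each pair of bidders, remain exact after adding the constraints $K\phi_s(j)\le|\phi_s|$. Again the second visit changes the complexity.

\begin{cor}
For every $T\ge2$, the optimal $(K,T)$-anonymous revenue is NP-hard to approximate within any constant below $e/(e-1)$, for plain as well as general schemes.
\end{cor}
\begin{proof}
Duplicate every bidder in Theorem \ref{hard}. The revenue of each scheme then equals its welfare.
\end{proof}

\subsection{Approximation Approach}

Assume $n\ge2$. Let $\REV$ be the best revenue of a $K$-anonymous partition. Let $R_0\le\REV$ be the revenue of selling all items as one bundle. We transfer the welfare bounds by merging bundles in pairs, as in \cite{gns,dir,cql}.

\begin{thm}\label{rev}
For $T\ge2$, every $(K,T)$-anonymous scheme satisfies
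\[
R(\phi)\le\Big(1+O\Big(\frac{\ln T}{\sqrt T}\Big)+\frac{4K}m\Big)(2\,\REV+R_0).
\]
For plain schemes the first factor can be replaced by the one in Theorem \ref{plain}.
\end{thm}
\begin{proof}
Remove a bidder with the largest total value. Every remaining bidder has total value at most $R_0$, and the welfare of $\phi$ among them is at least $R(\phi)$. Take their optimal $K$-anonymous partition, and merge bundles with the same winner. Let the bundle values be $w_1\ge w_2\ge\cdots$. By Theorem \ref{general} or \ref{plain}, $R(\phi)$ is at most the stated factor times $\sum_iw_i$.

Now merge the first bundle with the second, the third with the fourth, and so on. The partition stays $K$-anonymous, so
\[
\REV\ge w_2+w_4+\cdots\ge\frac12\Big(\sum_iw_i-w_1\Big).
\]
Since $w_1\le R_0$, the theorem follows.
\end{proof}

For general schemes the factor $2$ cannot be lowered, however large $T$ is. The following example is a padded form of the known gap between mixed and pure signals without anonymity \cite{emek,bms}.

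\begin{example}\upshape
Take blocks $0,1,\dots,\ell$ of $K$ items each. Bidder $0$ has value $\ell$ for one item of block $0$, and bidder $i\ge1$ has value $1$ for one item of block $i$. All other values are $0$. Signal $i\in\{1,\dots,\ell\}$ is sent with probability $1$ on block $i$ and with probability $1/\ell$ on block $0$.

This scheme is constant on blocks, so it is $(K,T)$-anonymous for every $T$. Its revenue is $\ell$. A bundle earns at most $1$, and it earns nothing unless it holds two of the $\ell+1$ valued items. Hence $\REV\le(\ell+1)/2$, while $R_0=1$ and $m/K=\ell+1$.
\end{example}

\section{Future Work}

For schemes that are not plain we have not found the exact rate. As $m/K\to\infty$, their worst-case relative welfare gain lies between $(\ln2-o(1))/T$ and $O(\log T/\sqrt T)$.

A second direction is the exact ratio for plain schemes at small $T$. The proof of Lemma \ref{small} gives the bound $2^{1/T}$ when $m<2K$, and Proposition \ref{one} gives the same bound when $T=1$. We do not know whether $2^{1/T}$ is a bound for all $m$, $K$ and $T$.

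Finally, condition \eqref{anon} protects the user after every possible history. One could instead require anonymity only with high probability, and ask how much welfare this adds.

\end{document}
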